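# Black-Box Optimization: The Spectral Norm Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a low-degree function on the Boolean cube can be optimized from one nearly linear batch of evaluations as soon as its Fourier coefficients have bounded $L_1$ norm. No sparsity is needed. For every fixed degree $d$, our algorithm makes $\tilde O(n/\varepsilon^2)$ nonadaptive evaluations and builds a polynomial that is within $\varepsilon L_1(f)$ of $f$ at all $2^n$ points. Interpolation needs order $n^d$ evaluations, and we prove that every method based on uniform sampling needs $\tilde\Omega(n^{d/2})$. Once $d$ exceeds an absolute constant, our bound is optimal up to logarithmic factors for small $\varepsilon\ge n^{-1/2}$, even among adaptive optimizers.

We also locate the degree at which the problem becomes intractable. For constant accuracy, polynomially many evaluations suffice if and only if $d=O(\log n/\log\log n)$. In particular, minimizing an average of decision trees of depth $\log n$ takes $n^{\Theta(\log\log n)}$ evaluations, although such functions can be learned in mean square in polynomial time.

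## 1 Introduction

Tuning a learning system means minimizing a function that can only be observed by running an experiment. With $n$ binary design choices, the objective is an unknown $f:\{-1,1\}^n\to\mathbb R$. Hazan, Klivans and Yuan [HKY17] study this task under three premises:

1. The cost that matters most is the number of evaluations.
2. The evaluations should run side by side.
3. The Fourier expansion of $f$ is simple.

Their algorithm, Harmonica, fits a polynomial to uniformly random evaluations and minimizes the fit. It provably finds the optimum when $f$ is an *exactly* sparse polynomial of low degree. Their broader notion of simplicity is a bound on $L_1(f)$, the sum of the absolute values of the coefficients. Under that assumption they obtain a mean-square approximation, and they point out that this does not locate the optimum.

The broader assumption is natural because it survives averaging. A validation loss is an average over examples. If the loss on each example is a shallow decision tree in the hyperparameters, the average has small $L_1$ norm, but it may have order $n^d$ coefficients.

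To see the difficulty, split the variables into $d$ blocks $x_1,\dots,x_d$ of length $N$, hide sign vectors $\xi_1,\dots,\xi_d$, and let
$$f(x)=\prod_{j=1}^d \frac{\langle \xi_j,x_j\rangle}{N}.$$
Then $L_1(f)=1$ and $\min f=-1$. Yet every nonzero coefficient has magnitude $N^{-d}$, and $\mathbb E f^2=N^{-d}$. For a mean-square learner, zero is an excellent answer.

### 1.1 Our contribution

We show that bounded $L_1$ norm is enough for global optimization. The method is to *sample* Fourier coefficients roughly in proportion to their absolute values, including coefficients far too small for sparse recovery to find.

- **Uniform recovery in one round.** For fixed $d$, $\tilde O(n/\varepsilon^2)$ parallel evaluations give a polynomial $g$ with $\|f-g\|_\infty\le\varepsilon L_1(f)$ (Theorem 5). With $\tilde O(s)$ more, the $s$ largest coefficients are left out of the error bound (Theorem 10).
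- **A matching lower bound.** For every sufficiently large fixed $d$, adaptive optimizers need $\tilde\Omega(n/\varepsilon^2)$ evaluations (Theorem 15). Uniform sampling needs $\tilde\Omega(n^{d/2})$ (Proposition 16).
- **The threshold degree.** For constant $\varepsilon$ our algorithm uses $n(2d\log n)^{O(d)}$ evaluations, and every algorithm needs $(\log n)^{\Omega(d)}/n$ (Theorem 11). Polynomial complexity therefore ends at $d=\Theta(\log n/\log\log n)$.

These are results about evaluations. The polynomial $g$ is computed efficiently, but minimizing an explicit polynomial is NP-hard already in degree two. The evaluations must also be accurate to $O(d\log n+\log(1/\varepsilon))$ bits, and Proposition 16 shows that high accuracy is necessary.

### 1.2 Previous work

**Spectral learning.** Kushilevitz and Mansour [KM93] learn functions of small $L_1$ norm from queries in polynomial time. For fixed degree, logarithmically many random samples suffice [SK12, HKY17, EI22]. Unless $f$ is exactly sparse, these guarantees are in mean square. The exact optimization theorem of [HKY17] is phrased for the $L_1$-bounded class, but its proof uses exact sparsity. Our lower bounds show that sparsity is needed there.

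**Uniform approximation.** Sampling $O(n/\varepsilon^2)$ monomials in proportion to their magnitudes gives uniform error $\varepsilon L_1(f)$. This classical argument, see Bruck and Smolensky [BS92], assumes that the coefficients are known. Van Doornmalen, Molina, Verdugo and Verschae [DMVV26] study uniform recovery from evaluations, with optimization as their motivation. Without noise they obtain $\Theta_d(n^d)$ for bounded polynomials of degree $d$ and $\tilde\Theta(sn)$ for $s$-sparse polynomials. For the full $L_1$-bounded class we know of no earlier bound better than interpolation. Graph cut functions have near-linear query algorithms [RSW18, PRW24] and tradeoffs between queries and rounds [KK25]. These rely on degree two and nonnegative weights.

**Tensor sketches.** Braverman and Ostrovsky [BO10] and Li, Woodruff and Yasuda [LWY21] estimate the $\ell_1$ norm of a tensor by sketching one mode at a time. The latter use $2^{O(d^2)}(\varepsilon^{-1}d\log n)^{O(d)}$ measurements. These works are the closest relatives of our sampler. Swartworth and Woodruff [SW24] explain why subsampling by rectangles appears to require many aspect ratios, and ask for lower bounds against rank-one measurements. Theorem 11 turns this obstacle into a lower bound for our problem.

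**Techniques.** The algorithm borrows color coding [AYZ95], subsampling followed by recovery of heavy entries [IW05], sampling by random priorities [Coh97, DLT07, AKO11], and multilevel Monte Carlo [Gil08]. The main new steps are Lemma 8, which shows that a nested priority sample depends only on recoverable entries, and Lemma 13, which shows that a low-rank tensor can detect boxes of only a few shapes.

## 2 Setup and definitions

Throughout, $n\ge2$, $1\le d\le n$, and $\log$ has base two. Evaluations are exact unless stated otherwise, and running time counts real arithmetic operations. An algorithm is *nonadaptive* if it chooses all its points before seeing any value.

### 2.1 Fourier analysis

Write $f=\sum_{S\subseteq[n]}\hat f_S\chi_S$, where $\chi_S(x)=\prod_{v\in S}x_v$. Let $L_1(f)=\sum_S|\hat f_S|$, so that $\|f\|_\infty\le L_1(f)$. Let $\sigma_s(f)$ be the same sum with its $s$ largest terms removed.

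**Definition 1.** $Q(n,d,\varepsilon)$ is the least number of evaluations with which a randomized adaptive algorithm solves the following problem. Given any $f$ of degree at most $d$ with $L_1(f)\le1$, output a point $x$ that satisfies $f(x)\le\min f+\varepsilon$ with probability at least $2/3$.

**Fact 2** ([OD14, Theorem 9.24]). If $p$ has mean zero and degree at most $k$, then $\Pr_x[p(x)\ge0]\ge e^{-2k}/4$.

**Fact 3** (Nemirovski's inequality, see [DGVW10]). Independent random functions $X_1,\dots,X_t$ on a finite set $\mathcal X$ satisfy
$$\mathbb E\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_\infty\le\Big(8\ln(2|\mathcal X|)\sum_j\mathbb E\|X_j\|_\infty^2\Big)^{1/2}.$$

### 2.2 One-sided sparse recovery

We need a sparse recovery routine that never overestimates a coefficient. Its hashing and decoding steps are standard, see [AZKK19].

**Lemma 4.** Let $K\ge1$ be an integer and $0<\delta\le1/2$. There is a nonadaptive procedure that makes $2^{O(d)}K\log n\log(n/\delta)$ evaluations of a function $F$ of degree at most $d$ and returns numbers $c_S$, $|S|\le d$, as a list of the nonzero ones. With probability at least $1-\delta$, for every $S$,
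$$c_S\text{ lies between }0\text{ and }\hat F_S,\qquad |c_S-\hat F_S|\le\sigma_K(F)/K.$$
The time is polynomial in $n$ and the number of evaluations.

*Proof.* Identify points and sets with vectors in $\mathbb F_2^n$. Put $\Delta=\sigma_K(F)/K$ and $p=e^{-4d}/4$, and choose $b$ with $16K/p\le2^b<32K/p$. A *trial* draws uniform $A\in\mathbb F_2^{b\times n}$ and $z\in\mathbb F_2^n$. From $2^b$ evaluations it computes, for all $h\in\mathbb F_2^b$,
$$Y_h(z)=2^{-b}\sum_{y\in\mathbb F_2^b}(-1)^{h\cdot y}F(z+A^\top y)=\sum_{S:AS=h}\hat F_S\chi_S(z).$$
Call $S$ *isolated* if the other sets $S'$ with $AS'=AS$ have total absolute coefficient at most $\Delta$. Apply a union bound to the $K$ largest coefficients and Markov's inequality to the rest. This shows that isolation fails with probability at most $2K2^{-b}\le p/8$.

A BCH code has $O(d\log n)$ parity checks $y_1,y_2,\dots$ such that the signs $\chi_S(y_j)$ determine any set of size at most $d$, with polynomial-time decoding. The trial also computes every $Y_h(z+y_j)$. For each $h$ it decodes the signs of $Y_h(z)Y_h(z+y_j)$ into a *candidate* set, if possible. If $S$ is isolated and $|\hat F_S|>\Delta$, these signs for $h=AS$ equal $\chi_S(y_j)$, so $S$ becomes a candidate.

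Each trial estimates $\hat F_S$ by $\chi_S(z)Y_{AS}(z)$. Given $A$, the error is a polynomial in $z$ of mean zero and degree at most $2d$. By Fact 2 it is nonnegative with probability at least $p$, and nonpositive with probability at least $p$.

Run $R=O(p^{-1}d\log(n/\delta))$ trials and let $t=\lceil pR/2\rceil$. By Chernoff and union bounds, the following holds for all $|S|\le d$ with probability at least $1-\delta$: at least $t$ estimates are $\ge\hat F_S$, at least $t$ are $\le\hat F_S$, and fewer than $t$ trials fail to isolate $S$. The interval from the $t$-th smallest to the $t$-th largest estimate then contains $\hat F_S$ and lies within distance $\Delta$ of it. For a candidate $S$, return the point of this interval nearest to zero. For every other $S$ we have $|\hat F_S|\le\Delta$, and we return zero. ∎

## 3 Basic Algorithm and Main Results

The algorithm repeats a random experiment, whose random choices we call a *frame*. A frame $\omega$ consists of:

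- a uniform point $z\in\{-1,1\}^n$ and a uniform $k\in[d]$;
- an independent uniform color in $[k]$ for each variable, with color classes $I_1,\dots,I_k$;
- an independent unit-rate Poisson process $\Pi_v$ on $(0,\infty)$ for each variable $v$. We call $\Pi_v$ the *clock* of $v$ and write $U_v$ for its first point.

Let $I=I_1\times\dots\times I_k$, and identify $i\in I$ with the set $\{i_1,\dots,i_k\}$.

**Boxes.** A *box* is a nonempty set $B=R_1\times\dots\times R_k$ with $R_j=\{v\in I_j:U_v\le2^{b_j}\}$ for some integers $b_j$. Define
$$F_B(x)=2^{-k}\sum_{J\subseteq[k]}(-1)^{|J|}f(x^J),$$
where $x^J$ is $x$ with the variables of $\bigcup_{j\in J}R_j$ flipped. The function $F_B$ keeps the coefficient $\hat f_S$ if every $|S\cap R_j|$ is odd, and erases it otherwise.

**The nested sample.** Given an array $\alpha\in\mathbb R^I$, consider the tree of prefixes of elements of $I$. Its root is $\emptyset$, and a prefix $u$ of length $j<k$ has children $uv$ for $v\in I_{j+1}$. We assign a value $V_u\ge0$ and a vector $N_u\in\mathbb R^I$ to each node, from the leaves up. Set
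$$q=4d+2,\qquad r=2d(q+1).$$
At a leaf, $V_i=|\alpha_i|$ and $N_i=\operatorname{sign}(\alpha_i)e_i$. If all children of $u$ have value zero, then $V_u=0$ and $N_u=0$. Otherwise, let $\tau_u$ be the $(r+1)$-th smallest of the numbers $t/V_{uv}$, over children with $V_{uv}>0$ and points $t\in\Pi_v$. Summing over the same pairs, put
$$V_u=\frac r{\tau_u},\qquad N_u=\frac2r\sum_{v,t}\Big(1-\frac{t}{\tau_uV_{uv}}\Big)_+N_{uv}.\tag{1}$$
Finally, let $Z(\alpha)=V_\emptyset N_\emptyset$ and
$$G_\omega(\alpha)=f(z)+\frac{d\,k^k}{k!}\sum_{i\in I}Z(\alpha)_i\,\chi_i .$$

We would like to apply this map to the true coefficients $\alpha_i=\hat f_i$. The algorithm applies it to whatever sparse recovery finds in the boxes.

> **Algorithm 1** (parameters $L,\delta$)
> 1. For each $\ell=0,\dots,L$, draw $2^{L-\ell}$ independent frames.
> 2. For each frame $\omega$ of level $\ell$, compute $\mathrm{Sample}(\omega,2^\ell)-\mathrm{Sample}(\omega,2^{\ell-1})$. For $\ell=0$ omit the second term.
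> 3. Average the results within each level. Return the sum $g$ of these averages.

> **Procedure 2:** $\mathrm{Sample}(\omega,K)$
> 1. For every box $B$, apply Lemma 4 to $F_B$ with parameters $K,\delta$ and fresh randomness.
> 2. For $i\in I$, let $\alpha^K_i$ be the estimate of largest absolute value that $i$ received.
> 3. Return $G_K=G_\omega(\alpha^K)$.

**Theorem 5 (Uniform recovery).** Let $f$ have degree at most $d$, and let $0<\varepsilon\le1$. With parameters depending only on $n,d,\varepsilon$, Algorithm 1 makes
$$m=(2d)^{O(d)}\,\frac n{\varepsilon^2}\,(\log n)^{d+1}\log^3\frac n\varepsilon$$
nonadaptive evaluations, runs in time $\mathrm{poly}(m)$, and returns a polynomial $g$ of degree at most $d$. With probability at least $0.95$,
$$\|f-g\|_\infty\le\varepsilon L_1(f).$$
In that case every minimizer $x$ of $g$ satisfies $f(x)\le\min f+2\varepsilon L_1(f)$.

For the analysis, we replace the output of any failed call to Lemma 4 by the exact coefficients, so that its guarantee always holds. The proof of Theorem 5 accounts for this replacement. The theorem rests on the following lemma.

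**Lemma 6 (Sampling lemma).** Let $G=G_\omega(\alpha)$ with $\alpha_i=\hat f_i$. There is $C_d=(2d)^{O(d)}$ such that
$$\mathbb EG=f,\qquad \mathbb E\|G\|_\infty^2\le C_dL_1(f)^2,\qquad \mathbb E\|G_K-G\|_\infty^2\le C_dL_1(f)^2/K.$$

We first prove two lemmas about the nested sample. In both, $k$, the coloring and an array $\alpha\ne0$ are fixed, and only the clocks are random. Call the root a *witness*. Call a child $uv$ of a witness a witness if $U_v\le\tau_uV_{uv}$, that is, if it supplies one of the $r+1$ smallest numbers at $u$.

**Lemma 7.** We have $\mathbb EZ(\alpha)=\alpha$ and $\|Z(\alpha)\|_1\le2^kV_\emptyset$. Moreover, fix the clocks and $\eta\in[0,1]$. Suppose that every $\tilde\alpha_i$ lies between $0$ and $\alpha_i$, and that $|\tilde\alpha_i|\ge(1-\eta)|\alpha_i|$ at every witness leaf of $\alpha$. Then
$$\|Z(\tilde\alpha)-Z(\alpha)\|_1\le4k2^k\eta V_\emptyset .$$

*Proof.* Consider a node $u$ of length $j<k$ with positive value. Condition on the clocks of colors greater than $j+1$, which determine the values and vectors of its children. The numbers $t/V_{uv}$ form a Poisson process of rate $\Sigma=\sum_vV_{uv}$. Each point comes from the child $uv$ with probability $V_{uv}/\Sigma$, independently of the positions. Hence
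$$V_u=\frac r{\Gamma_{r+1}}\sum_vV_{uv},\tag{2}$$
where $\Gamma_a$ denotes a Gamma variable of shape $a$, here independent of the conditioning. We have $\mathbb E[r/\Gamma_{r+1}]=1$. Given $\tau_u$, the first $r$ points are distributed as independent uniform points of $(0,\tau_u)$. Thus the conditional mean of $V_uN_u$ is $\sum_vV_{uv}N_{uv}$, and induction gives $\mathbb EZ(\alpha)=\alpha$.

At most $r$ terms of (1) are nonzero. So $\|N_u\|_1\le2^h$ at height $h=k-|u|$, which gives the second claim.

Mark quantities computed from $\tilde\alpha$ with a tilde. Values are monotone in the values of the children, so $\tilde V_u\le V_u$ everywhere. For $\eta>1/2$ the last claim now follows from the triangle inequality. Assume $\eta\le1/2$. The $r+1$ smallest numbers at a witness come from witnesses. By induction, every witness $u$ therefore satisfies $\tilde V_u\ge(1-\eta)V_u$.

At an internal witness $u$, compare $y=t/(\tau_uV_{uv})$ with its counterpart $\tilde y$, which may be infinite. We always have $\tilde y\ge(1-\eta)y$. Two kinds of terms occur in $N_u-\tilde N_u$.

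- At most $r$ terms have $y<1$. Then $uv$ is a witness, so $\tilde y\le y/(1-\eta)$ and $|y-\tilde y|\le2\eta$.
- At most $r$ terms have $\tilde y<1\le y$. Then $1-\tilde y\le\eta$.

Let $D_h$ be the maximum of $\|N_u-\tilde N_u\|_1$ over witnesses of height $h$. Then $D_0=0$ and $D_h\le2D_{h-1}+3\eta2^h$, so $D_k\le3k2^k\eta$. Changing $V_\emptyset$ to $\tilde V_\emptyset$ contributes at most a further $2^k\eta V_\emptyset$ to the error in $Z$. ∎

For $i\in I$, let $B(i)$ be the box with $b_j=\lceil\log U_{i_j}\rceil$. It contains $i$. The next lemma says that a witness leaf is typically heavy in its own box.

**Lemma 8.** Let $\nu\in\mathbb R^I$ be fixed and nonnegative, write $\nu(B)=\sum_{i\in B}\nu_i$, and put
$$\Psi=\sum_{\text{witness leaves }i}\frac{\nu(B(i))}{|\alpha_i|}.$$
Then $\mathbb EV_\emptyset^2\le4\|\alpha\|_1^2$ and $\mathbb E[V_\emptyset^2\Psi]\le2^{q+k}(2r)^{2k}\|\alpha\|_1\|\nu\|_1$.

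*Proof.* Let $W_u$ be the sum of $|\alpha_i|$ over the leaves below $u$, and discard nodes with $W_u=0$. Define $V_u^+$ by the same recursion as $V_u$, with the $(r-1)$-th smallest number in place of the $(r+1)$-th. Then $V_u\le V_u^+$, and (2) holds for $V^+$ with $\Gamma_{r-1}$.

Write $\|\cdot\|_{L^q}$ for the $q$-th moment norm. The moments of the Gamma distribution give
$$\Big\|\frac r{\Gamma_{r-1}}\Big\|_{L^q}\le\frac r{r-1-q}=\Big(1-\frac1{2d}\Big)^{-1},\qquad \Big\|\frac{\Gamma_{r+1}}r\Big\|_{L^q}\le\frac{r+q}r\le1+\frac1{2d}.$$
By convexity,
$$\frac{W_u}{\sum_vV_{uv}}\le\sum_v\frac{W_{uv}}{W_u}\cdot\frac{W_{uv}}{V_{uv}}.$$
Using (2) and Minkowski's inequality on at most $d$ levels, we obtain
$$\|V_u^+/W_u\|_{L^q}\le2,\qquad\|W_u/V_u\|_{L^q}\le2.\tag{3}$$
No independence between siblings is needed here. The first claim follows.

Now fix $i,i'\in I$ with $\alpha_i\neq0$. Let $V_j,V_j^+,W_j$ refer to the prefix of $i$ of length $j$. Put $\mu_j=W_j/W_{j-1}$ and $c_j=|\{i_j,i_j'\}|$. Let $\mathcal E$ be the event that $i$ is a witness and $i'\in B(i)$. On $\mathcal E$, for every $j$, each clock $\Pi_v$ with $v\in\{i_j,i'_j\}$ has a point $t_v\le2rV_j/V_{j-1}$.

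Bound $\mathbf 1_{\mathcal E}$ by the number of such tuples $\mathbf t=(t_v)$. The Mecke equation [LP17, Theorem 4.1], applied to each of these independent clocks, says that for nonnegative $\Phi$,
$$\mathbb E\sum_{\mathbf t}\Phi(\mathbf t,\Pi)=\int\mathbb E\,\Phi(\mathbf t,\Pi+\mathbf t)\,d\mathbf t.$$
Here $\Pi+\mathbf t$ means that each $t_v$ is inserted into $\Pi_v$. At most two points are inserted per color. By induction from the leaves, the value of each node $u$ after insertion therefore lies between the original $V_u$ and $V_u^+$, whatever $\mathbf t$ is. Integrating over $\mathbf t$ gives
$$\mathbb E[V_\emptyset^2\mathbf 1_{\mathcal E}]\le\mathbb E\Big[(V_0^+)^2\prod_{j=1}^k\Big(\frac{2rV_j^+}{V_{j-1}}\Big)^{c_j}\Big]\le2^q(2r)^{2k}W_0^2\prod_{j=1}^k\mu_j^{c_j}.$$
The last step is Hölder's inequality with (3), since there are at most $4k+2\le q$ random factors.

We have $\prod_j\mu_j=|\alpha_i|/W_0$. Consequently
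$$\frac{\mathbb E[V_\emptyset^2\mathbf 1_{\mathcal E}]}{|\alpha_i|}\le2^q(2r)^{2k}W_0\prod_{j=1}^k\big(\mu_j+\mathbf 1[i_j=i_j']\big).$$
For fixed $i_1,\dots,i_{j-1}$, the numbers $\mu_j$ sum to one over $i_j$. Summing the last product over $i_k$, then $i_{k-1}$, and so on, gives at most $2^k$. Multiply by $\nu_{i'}$ and sum over $i'$. ∎

*Proof of Lemma 6.* A set $S$ with $1\le|S|\le d$ belongs to $I$ with probability $|S|!/(d|S|^{|S|})$, and $\mathbb Ef(z)=\hat f_\emptyset$. So Lemma 7 gives $\mathbb EG=f$. Also $\|G\|_\infty\le L_1(f)+de^d2^dV_\emptyset$, and Lemma 8 gives the second claim.

For the third, condition on $k$ and the coloring. If $\alpha=0$, then $\alpha^K=0$ and $G_K=G$. Otherwise take $\nu_i=\sum_{S\supseteq i}|\hat f_S|$, so that $\|\nu\|_1\le2^dL_1(f)$. Every set that survives in $F_B$ contains an element of $B$. Hence $L_1(F_B)\le\nu(B)$.

The coefficient of $F_B$ at $i\in I$ is $\alpha_i$ if $i\in B$, and zero otherwise. By Lemma 4, $\alpha_i^K$ lies between $0$ and $\alpha_i$, and $|\alpha_i-\alpha_i^K|\le\nu(B(i))/K$. Lemma 7 therefore applies with $\eta=\min(1,\Psi/K)$. Since $\eta^2\le\Psi/K$,
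$$\|G_K-G\|_\infty^2\le(4d^2e^d2^d)^2\,V_\emptyset^2\,\Psi/K.$$
Lemma 8 completes the proof, because $r=O(d^2)$. ∎

*Proof of Theorem 5.* By homogeneity assume $L_1(f)=1$. Take the least $L$ with $2^L\ge10^6C_dn(L+1)/\varepsilon^2$.

The expectations of the levels telescope to $\mathbb EG_{2^L}$, so $\|\mathbb Eg-f\|_\infty\le(C_d2^{-L})^{1/2}$. By Lemma 6, each difference at level $\ell$ has expected squared supremum norm at most $6C_d2^{-\ell}$. There are $2^{L-\ell}$ of them, each with weight $2^{\ell-L}$. Thus $g$ is a sum of independent functions whose expected squared norms total at most $6C_d(L+1)2^{-L}$. Fact 3 gives
$$\mathbb E\|g-f\|_\infty\le9\big(C_dn(L+1)2^{-L}\big)^{1/2}\le\varepsilon/100.$$
The error exceeds $\varepsilon$ with probability at most $0.01$.

It remains to count evaluations. A nonempty color class has at most $2+\log(\max_v U_v/\min_v U_v)$ distinct nonempty sets $R_j$. The $U_v$ are independent standard exponentials, so this has expectation at most $2\log n+3\le5\log n$. Given the coloring, these counts are independent. A frame therefore has at most $(5\log n)^d$ boxes in expectation.

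The expected number of calls to Lemma 4 is at most $2^{L+2}(5\log n)^d$. Take $1/\delta$ to be $100$ times this number. Then the algorithm agrees with the version analyzed above with probability at least $0.99$.

One evaluation of $F_B$ costs $2^k$ evaluations of $f$. The expected total is at most
$$2^{O(d)}(L+1)2^L(\log n)^{d+1}\log(n/\delta),$$
which has the stated form since $L=O(d\log(2d)+\log(n/\varepsilon))$. All points are chosen independently of $f$. We abort if their number exceeds $100$ times this bound, which happens with probability at most $0.01$.

Finally, the recursion (1) is run only above the nonzero entries of $\alpha^K$, and uses only the first $r+1$ points of each clock. This gives the time bound. ∎

### 3.1 Application: Optimizing Forests of Decision Trees

A *forest of depth $d$* is a convex combination of any number of depth-$d$ decision trees with leaf values in $[-1,1]$.

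**Corollary 9.** The number of nonadaptive evaluations in Theorem 5, with a larger constant in the exponent of $2d$, suffices for each of the following tasks.

1. Approximate a forest of depth $d$ to within $\varepsilon$ at every point, and find a point within $\varepsilon$ of its minimum.
2. Given a value oracle for a Boolean Max-CSP with constraints of arity at most $d$ and arbitrary nonnegative weights, find an assignment of value at least $(1-\varepsilon)\mathrm{OPT}$.

For constant $\varepsilon$ and $d=o(\log n/\log\log n)$, this number is $n^{1+o(1)}$.

*Proof.* The indicator of a leaf has $L_1$ norm one. So a forest has degree at most $d$ and $L_1$ norm at most $2^d$, and we apply Theorem 5 with accuracy $\varepsilon2^{-d-1}$.

For the second task, let $W$ be the total weight of the constraints that are not identically false. The objective has $L_1$ norm at most $2^dW$, and a random assignment shows that $\mathrm{OPT}\ge2^{-d}W$. Use accuracy $\varepsilon4^{-d}/2$. ∎

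## 4 The Full Algorithm

An objective may have a few dominant interactions on top of many weak ones. The full algorithm recovers the former and samples the latter, in the same round.

**Theorem 10.** For every integer $s\ge1$, a further $2^{O(d)}s\log^2n$ nonadaptive evaluations improve the guarantee of Theorem 5 to $\|f-g\|_\infty\le\varepsilon\,\sigma_s(f)$, with probability at least $0.9$.

*Proof.* Apply Lemma 4 to $f$ with $K=s$ and $\delta=0.01$, and let $h=\sum_Sc_S\chi_S$. The error on each of the $s$ largest coefficients is at most $\sigma_s(f)/s$. On every other coefficient it is at most $|\hat f_S|$. Hence $L_1(f-h)\le2\sigma_s(f)$.

Run Algorithm 1 on $f-h$ with accuracy $\varepsilon/2$, and add $h$ to its output. Its evaluation points do not depend on $h$, so all evaluations can be made together. ∎

For exactly $s$-sparse $f$ this is exact recovery, as in [HKY17]. For other $f$, the error is an arbitrarily small fraction of the tail.

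### 4.1 Algorithm attributes

**Constraints.** The approximation is uniform, so one batch of evaluations serves for every constraint set, including sets chosen afterwards. The leading factor $n$ enters only through Fact 3. If accuracy is needed only on a fixed set $\mathcal X$, it becomes $\log(2|\mathcal X|)$, and the algorithm needs to know only the size of $\mathcal X$.

**Optimization time.** Any solver for explicit polynomials can be run on $g$. If it has additive error $\gamma$ on $g$, it has additive error at most $\gamma+2\|f-g\|_\infty$ on $f$.

**Precision.** Suppose $L_1(f)\le1$ and the oracle returns $f+e$, where $e$ is any fixed function with $\|e\|_\infty\le\zeta=2^{-L}n^{-d}$. Every $Y_h$ in Lemma 4 then moves by at most $\zeta$. Widening the intervals by $\zeta$ on each side preserves that lemma, with error $\Delta+2\zeta$. In Lemma 6 this amounts to adding $2K\zeta\le2n^{-d}$ to every $\nu_i$ and moving $f(z)$ by at most $\zeta$. This changes $C_d$ only by a constant factor. So $O(d\log n+\log(1/\varepsilon))$ bits per evaluation suffice for uniform error $\varepsilon$.

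## 5 Lower bounds

### 5.1 Dependence on the degree

Algorithm 1 tries about $(\log n)^d$ box shapes. We show that a fixed power of this cost is unavoidable, even with adaptivity and exact real answers.

**Theorem 11.** For all sufficiently large $n$ and all $d\le\sqrt n$,
$$Q(n,d,1/4)\ge\frac{(\log n)^{d/100}}n.$$

Let $N=2^\Lambda$ be the largest power of two that is at most $n/d$, and let $D=N^d\le2^n$. Use $d$ blocks $x_1,\dots,x_d$ of $N$ variables each. An array $\alpha$ indexed by $[N]^d$ defines
$$f_\alpha(x)=\langle\alpha,x_1\otimes\dots\otimes x_d\rangle,\qquad L_1(f_\alpha)=\|\alpha\|_1.$$
We call $x_1\otimes\dots\otimes x_d$ a *query array*. Let $\mathcal U_m$ be the set of linear combinations of at most $m$ query arrays. Write $\|u\|_{\rm av}$ for the average absolute entry of $u$.

The *planted array* $\theta$ is drawn as follows. Choose a *shape* $a$ uniformly from $\{0,\dots,\Lambda\}^d$. Choose independent uniform sets $A_j\subseteq[N]$ of size $2^{a_j}$, and let $A=A_1\times\dots\times A_d$. With independent uniform signs $\xi_{j,v}$, put
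$$\theta_i=\frac{\mathbf 1[i\in A]}{|A|}\prod_{j=1}^d\xi_{j,i_j}.$$
Then $\|\theta\|_1=1$ and $\min f_\theta=-1$.

We hide $\theta$ under Gaussian coefficients of many scales. They play the role of the Cauchy entries in sketching lower bounds such as that of [LWY21].

**Lemma 12.** There are $\rho_i>0$ with $\sum_i\rho_i=10^{-3}$ and a number $1\le M=O(mn^3)$ such that $\|u\|_{\rm av}\le M\max_i\rho_i|u_i|$ for all $u\in\mathcal U_m$.

*Proof.* Consider the sets $\{i:u_i\ge\lambda\}$ for $u\in\mathcal U_m$ and $\lambda>0$. There are at most $2^{nm}$ choices of $m$ query arrays. For each choice, these sets are cut out of $D$ points of $\mathbb R^m$ by halfspaces, so the Sauer–Shelah lemma bounds their number by $(D+1)^{m+1}$. In total there are fewer than $e^{4mn}$ sets.

For $b=0,\dots,\log D$, a random choice and a union bound give a set $\Omega_b$ of at most $4mn2^b$ indices that meets every such set of density at least $2^{-b}$. Take $\Omega_{\log D}$ to contain all indices. Let $w_i=\sum_b2^{-b}\mathbf 1[i\in\Omega_b]$. Then $w_i\ge1/D$ and $\sum_iw_i\le4mn(n+1)$.

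Fix $u\in\mathcal U_m$ and let $\kappa=\max_iw_i|u_i|$. If $\{i:u_i\ge\lambda\}$ has density $p>0$, it contains an index with $w_i\ge p/2$, so $p\le2\kappa/\lambda$. The same holds for $-u$. Also $|u_i|\le D\kappa$ for all $i$. Integrating over $\lambda$ gives $\|u\|_{\rm av}\le4\kappa(1+\ln D)$. Rescale $w$ to obtain $\rho$. ∎

**Lemma 13.** If $u\in\mathcal U_m$ and $\|u\|_{\rm av}\le M$, then for every $H\ge1$,
$$\mathbb E_\theta\min(1,|\langle u,\theta\rangle|)\le\frac M{\sqrt H}+\frac{2^{d+1}}H+m^2H^7\Big(\frac3{\Lambda+1}\Big)^d.$$

*Proof.* Let $v=u/M$. Call $A$ *exposed at $i$* if $i\in A$ and $|v_i|>|A|/H$. If $A$ is exposed nowhere, averaging over the signs gives
$$\mathbb E_\xi\langle v,\theta\rangle^2=\frac1{|A|^2}\sum_{i\in A}v_i^2\le\frac1{H|A|}\sum_{i\in A}|v_i|.$$
The right side has expectation at most $1/H$, which accounts for the first term. It remains to bound the probability of exposure.

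For $J\subseteq[d]$ with complement $\bar J$, view $v$ as a matrix with rows indexed by $i_J$ and columns by $i_{\bar J}$. Its rank is at most $m$. Equip the row space with $\|\cdot\|_{\rm av}$. By Auerbach's lemma, this space has a basis of unit vectors $\phi_t$ whose coordinate functionals have norm one. Let $g_J(i_J)$ be the norm of row $i_J$, and let $h_J=\frac1m\sum_t|\phi_t|$. Both functions have average at most one, and
$$|v_i|\le m\,g_J(i_J)\,h_J(i_{\bar J}).$$

Write $a(J)=\sum_{j\in J}a_j$. Given $a$, the sum of $g_J$ over $\prod_{j\in J}A_j$ has expectation at most $2^{a(J)}$, and similarly for $h_J$. By Markov's inequality, except with probability $2^{d+1}/H$,
$$g_J(i_J)\le H2^{a(J)}\quad\text{and}\quad h_J(i_{\bar J})\le H2^{a(\bar J)}\qquad\text{for all }J\text{ and all }i\in A.$$
If these bounds hold and $A$ is exposed at $i$, then
$$2^{a([d])}\le H|v_i|,\qquad \frac{g_J(i_J)}H\le2^{a(J)}\le mH^2g_J(i_J)\quad\text{for all }J.\tag{4}$$

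Suppose two shapes $a,a'$ satisfy (4) for the same $i$. Then $2^{|a(J)-a'(J)|}\le mH^3$ for every $J$. Applying this to $J=\{j:a_j>a_j'\}$ and to its complement gives $2^{\|a-a'\|_1}\le m^2H^6$. Since $\sum_{y\in\mathbb Z^d}2^{-\|y\|_1}=3^d$, at most $3^dm^2H^6$ shapes satisfy (4) for a given $i$.

Each such shape has probability $(\Lambda+1)^{-d}$. Given the shape, $i\in A$ has probability $2^{a([d])}/D\le H|v_i|/D$. Summing over $i$ gives the third term. ∎

*Proof of Theorem 11.* Take an optimal algorithm and let it also evaluate its output, for a total of $m=Q(n,d,1/4)+1$ evaluations. Let $\beta_i=\rho_i\gamma_i$, where the $\gamma_i$ are independent standard Gaussians. Compare its runs on $\alpha=\beta$ and on $\alpha=\beta+0.9\,\theta$.

With probability at least $0.99$ we have $\|\beta\|_1\le0.1$. Then every value in the first run is at least $-0.1$. The second function has $L_1$ norm at most one and minimum at most $-0.8$, so a successful second run ends with a value at most $-0.55$. The two transcripts are therefore at total variation distance at least $1/2$.

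Now fix the algorithm's coins. Orthonormalize the query arrays, as they arrive, in the inner product $\sum_i\rho_i^2u_iu'_i$. Skip queries that depend linearly on earlier ones, since their answers are already determined. This gives arrays $u_t\in\mathcal U_m$, each determined by the earlier answers. By Lemma 12, $\|u_t\|_{\rm av}\le M$.

Given the past, the next answer is equivalent to $\langle u_t,\alpha\rangle$. Given also $\theta$, this number has law $\mathcal N(0,1)$ in the first run and $\mathcal N(0.9\langle u_t,\theta\rangle,1)$ in the second. Couple the runs one step at a time. They separate with probability at most $\sum_t\mathbb E\min(1,|\langle u_t,\theta\rangle|)$, where the $u_t$ come from the first run and so are independent of $\theta$.

Apply Lemma 13 with $H=64m^2M^22^d$. Its first two terms contribute at most $1/4$ to this sum. Hence $m^3H^7(3/(\Lambda+1))^d\ge1/4$. Since $M=O(mn^3)$, it follows that
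$$(mn)^{42}\ge c\Big(\frac{\log(n/d)}{384}\Big)^d$$
for an absolute constant $c>0$. For large $n$ and $d\le\sqrt n$, the right side is at least $c(\log n)^{d/2}$. The theorem follows. ∎

**Corollary 14.** Fix $0<\varepsilon\le1/4$. Then $Q(n,d,\varepsilon)$ is polynomially bounded in $n$ if and only if $d=O(\log n/\log\log n)$. Minimizing a forest of depth $\lceil\log n\rceil$ to within $\varepsilon$ takes $n^{\Theta(\log\log n)}$ evaluations.

*Proof.* Combine Theorems 5 and 11, noting that $Q$ is monotone in $d$. For forests, the upper bound is Corollary 9. The lower bound applies because a function of degree at most $d$ with $L_1(f)\le1$ is a convex combination of signed parities, each of which is a tree of depth at most $d$. ∎

### 5.2 Dependence on the dimension and the accuracy

**Theorem 15.** There are constants $d_0$ and $\varepsilon_0>0$ such that, for $d\ge d_0$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$,
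$$Q(n,d,\varepsilon)\ge\frac{n}{\varepsilon^2(\log n)^{O(1)}}.$$

We use three known results.

- **Tribes** [JKS03]. Alice holds sets $a_1,\dots,a_\ell\subseteq[\ell]$ and Bob holds $b_1,\dots,b_\ell\subseteq[\ell]$. Deciding with bounded error whether some pair $a_t,b_t$ is disjoint takes $\Omega(\ell^2)$ bits of communication.
- **Codes** [Spi96]. There are systematic codes $E:\{0,1\}^\ell\to\{-1,1\}^{\ell'}$ with $\ell'=O(\ell)$, constant relative distance $\delta_0>0$, and encoding circuits of linear size.
- **Proofs of proximity** [BS08, Din07]. For every constant $\delta>0$ there is a constant $q_0$ such that every circuit of size $S$ has a randomized verifier that reads $q_0$ bits of the input and of a proof of length $S(\log S)^{O(1)}$. Every satisfying input has a proof that is always accepted. An input at relative distance more than $\delta$ from all satisfying inputs is accepted with probability at most $1/2$, whatever the proof.

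*Proof.* Consider the circuit of size $O(\ell)$ that accepts $(y,y')$ when $y=E(a)$ and $y'=E(b)$ for disjoint sets $a,b$. Let $P(y,y',\pi)$ be the acceptance probability of its verifier on the proof $\pi$, with $\delta=\delta_0/4$. Then $P$ is a forest of depth $q_0$. Define
$$f_t(y,y',\pi)=-P(y,y',\pi)-\frac{\langle E(a_t),y\rangle+\langle E(b_t),y'\rangle}{2\ell'}.$$
If $a_t$ and $b_t$ are disjoint, then $\min f_t=-2$. Otherwise $(E(a_t),E(b_t))$ is at relative distance at least $\delta_0/2$ from every satisfying input. Then either $(y,y')$ is at distance at least $\delta_0/4$ from it, or $P\le1/2$. In both cases $f_t\ge-2+\delta_0/2$.

Let $k\le\ell$ be a power of two, and let $h_1,\dots,h_k$ be the rows of a $k\times k$ Hadamard matrix. For $k$ new variables $z$, put $\lambda_t(z)=\langle h_t,z\rangle^2/k^2$. These weights are nonnegative, sum to one, and satisfy $\lambda_t(h_t)=1$. Hence $f=\sum_{t\le k}\lambda_t(z)f_t$ has minimum $\min_{t\le k}\min f_t$.

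For any signs $c_t$, the quadratic form $\sum_tc_t\lambda_t(z)$ has a $k\times k$ matrix with eigenvalues $\pm1/k$. Its Frobenius norm is $k^{-1/2}$, so the $L_1$ norm of the form is at most $\sqrt k$. Therefore $L_1(f)\le2^{q_0}+\sqrt k$. The degree of $f$ is at most $d_0=\max(q_0,3)$.

Choose $\ell=n/(\log n)^{O(1)}$ so that $f$ has at most $n$ variables. Choose the largest power of two $k\le\ell$ with $\varepsilon(2^{q_0}+\sqrt k)<\delta_0/2$. For small enough $\varepsilon_0$ it exists, and $k\ge\varepsilon^{-2}/(\log n)^{O(1)}$.

Alice and Bob can evaluate $f$ at any point by exchanging one integer of $O(\log n)$ bits each. They run the optimizer on $f/(2^{q_0}+\sqrt k)$ with shared coins and evaluate its output. This decides whether one of the $k$ pairs is disjoint. Repeating $O(\log n)$ times on each of $\lceil\ell/k\rceil$ groups of pairs solves Tribes. Hence $(Q+1)(\ell/k)\log^2n=\Omega(\ell^2)$, which proves the theorem. ∎

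### 5.3 Uniform samples and noisy evaluations

**Proposition 16.** Fix $d$, and consider the problem of Definition 1 with $\varepsilon=1/4$ and $n\to\infty$.

1. An algorithm that sees only exact values at independent uniform points needs $\Omega(n^{d/2}/\sqrt{\log n})$ of them.
2. If each evaluation carries independent $\mathcal N(0,\zeta^2)$ noise, an adaptive algorithm needs $\Omega(\zeta^2n^d)$ evaluations.

*Proof.* Use the planted array of Section 5.1 with $A=[N]^d$. Then $\mathbb E_\theta f_\theta(x)^2=1/D$ for every $x$. An output that is independent of $\theta$ thus satisfies $f_\theta(x)\le-1/2$ with probability at most $4/D$.

For the first claim, suppose that $m^2\log(2m)=o(D)$. Let $\Phi$ be the $m\times D$ matrix whose rows are the sampled query arrays. Since $\mathbb E\|\Phi\Phi^\top/D-\mathrm{Id}\|_F^2\le m^2/D$, we have $\Phi\Phi^\top/D\succeq\mathrm{Id}/2$ with probability $1-o(1)$.

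Let $R=\lceil16m\ln(100m)\rceil$ and $\beta=(1000R)^{-1}\sum_{t\le R}\gamma_te_{i(t)}$, with independent uniform indices $i(t)$ and standard Gaussians $\gamma_t$. Each column $\phi_i$ of $\Phi$ has squared norm $m$. The matrix Chernoff bound [Tro12] then gives $\sum_t\phi_{i(t)}\phi_{i(t)}^\top\succeq(R/4)\mathrm{Id}$, except with probability $me^{-R/(16m)}\le0.01$.

Given such points and indices, $\Phi\beta$ is Gaussian with covariance at least $\Omega(1/R)\,\mathrm{Id}$. Shifting it by $0.9\,\Phi\theta$ changes its law by $O(\sqrt R\|\Phi\theta\|_2)$ in total variation. This has expectation $O(\sqrt{Rm/D})=o(1)$. So the runs on $\beta$ and on $\beta+0.9\,\theta$ can be coupled to agree with probability $0.99-o(1)$. The output of the first run is independent of $\theta$. In the second run, success together with $\|\beta\|_1\le0.1$ has probability at least $0.66$ and forces $f_\theta(x)\le-1/2$. This is a contradiction.

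For the second claim, compare the runs on $0$ and on $f_\theta$. By the chain rule, the relative entropy of the first transcript with respect to the second, averaged over $\theta$, is $m/(2\zeta^2D)$. Success on $f_\theta$ forces $f_\theta(x)\le-1/2$, so Pinsker's inequality shows that this quantity is $\Omega(1)$. ∎

## References

- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- [AZKK19] A. Amrollahi, A. Zandieh, M. Kapralov, A. Krause. Efficiently learning Fourier sparse set functions. NeurIPS 2019.
- [BO10] V. Braverman, R. Ostrovsky. Measuring independence of datasets. STOC 2010.
- [BS92] J. Bruck, R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Comput.*, 1992.
- [BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
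- [Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
- [DGVW10] L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [DLT07] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.
- [DMVV26] J. van Doornmalen, M. Molina, V. Verdugo, J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.
- [EI22] A. Eskenazis, P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. STOC 2022.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- [HKY17] E. Hazan, A. Klivans, Y. Yuan. Hyperparameter optimization: a spectral approach. arXiv:1706.00764.
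- [IW05] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
- [JKS03] T. S. Jayram, R. Kumar, D. Sivakumar. Two applications of information complexity. STOC 2003.
- [KK25] Y. Kenneth-Mordoch, R. Krauthgamer. Cut-query algorithms with few rounds. arXiv:2506.20412.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- [LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- [LWY21] Y. Li, D. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. arXiv:2104.12946.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- [PRW24] O. Plevrakis, S. Ragavan, S. M. Weinberg. On the cut-query complexity of approximating max-cut. arXiv:2211.04506.
- [RSW18] A. Rubinstein, T. Schramm, S. M. Weinberg. Computing exact minimum cuts without knowing the graph. ITCS 2018.
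- [SK12] P. Stobbe, A. Krause. Learning Fourier sparse set functions. AISTATS 2012.
- [Spi96] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
- [SW24] W. Swartworth, D. Woodruff. Fast sampling based sketches for tensors. arXiv:2406.06735.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
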